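# On smoothed max-d-sums: an O(d) barrier for polytopes in deterministic quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd hoped that smoothing the max-$d$-sum of barriers for $n$ convex sets in $\mathbf R^d$ would give a self-concordant barrier with parameter $O(d)$ for their intersection. We show that no convex, monotone, translation-equivariant function of the barrier values does this in general, even in the plane. For bounded polytopes, we then obtain such a barrier by following a determinantal smoothing of the values with a second smoothing in the domain. Its value, gradient and Hessian can be computed to accuracy $\epsilon$ deterministically, in $\exp(O(\ln^{19}(n/\epsilon)))$ arithmetic operations. To our knowledge, earlier $O(d)$ barriers for general polytopes required random sampling or time exponential in $d$. We do not achieve polynomial time.

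## 1 Introduction

Let $K\subseteq\mathbf R^d$ be a closed convex set with nonempty interior. A convex $C^3$ function $F$ on its interior is a *$\vartheta$-barrier* if it tends to $+\infty$ at the boundary and, with $\|h\|_x^2:=h^T\nabla^2F(x)h$,

$$|\nabla^3F(x)[h,h,h]|\le 2\|h\|_x^3,\qquad (\nabla F(x)^Th)^2\le\vartheta\|h\|_x^2 .$$

We recall from Nesterov and Nemirovskii [12] that then

$$\|h\|_x<1\ \Rightarrow\ x+h\in\operatorname{int}K,\qquad \nabla F(x)^T(x'-x)\le\vartheta\ \text{ for all }x'\in K. \tag{1}$$

Adding barriers $f_1,\dots,f_n$ for $n$ sets gives a barrier for their intersection, but the parameters add too. Todd [16] studied smoothings of the max-$k$-sum, the sum of the $k$ largest of $n$ numbers, with the aim of replacing $\sum_if_i$ by a smoothed max-$d$-sum with parameter $O(d)$.

Barriers with parameter $d$ always exist. Two examples are the universal barrier [12, 10] and the entropic barrier [2, 4]. Both are defined by high-dimensional integrals, and the latter can be estimated by random walks [1].

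Deterministic constructions for a polytope with $n$ facets began with Vaidya's volumetric barrier [17]. Lee and Sidford [9] reached parameter $O(d\ln^5n)$ in polynomial time, and Song and Zhang [14] have extended their approach to semidefinite programming. These parameter bounds still grow with $n$. We remove that dependence, at the price of quasi-polynomial time.

**Theorem 1** *Let $K=\{x\in\mathbf R^d:a_i^Tx\ge b_i,\ i=1,\dots,n\}$ be bounded with nonempty interior. There is an explicit $Cd$-barrier $F$ for $K$, with $C$ an absolute constant, having the following property. Given $x\in\operatorname{int}K$ and $0<\epsilon\le1/2$, a deterministic algorithm finds $\hat F,\hat g,\hat H$ with*

$$|\hat F-F(x)|\le\epsilon,\qquad\|\hat g-\nabla F(x)\|_x^*\le\epsilon,\qquad(1-\epsilon)\nabla^2F(x)\preceq\hat H\preceq(1+\epsilon)\nabla^2F(x)$$

*in $\exp(O(\ln^{19}(n/\epsilon)))$ arithmetic operations.*

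Here $\|\cdot\|_x^*$ is the dual norm, and comparisons, square roots and logarithms count as operations. The theorem concerns the complexity of barriers and does not give a faster method for linear programming.

Section 2 shows why smoothing the values cannot suffice in general, and recalls the Lee–Sidford function as a smoothed max-$d$-sum. Section 3 introduces a second smoothing, which makes the third-derivative constant absolute. It resembles Gaussian variational approximation [3], but uses a nonlinear image of a Gaussian vector. Section 4 evaluates the resulting expectations without randomness.

That last step uses sums of vectors with limited independence, an idea from the pseudorandom generators of Kane [7] and Kelley and Meka [8]. Polynomial images of Gaussian vectors have also been used by Tandon [15], to estimate polytope volumes deterministically within a factor exponential in $d$.

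Below, $C$ and $c$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm of a matrix, and $\xi$ for a standard Gaussian vector in $\mathbf R^d$. We use Gaussian concentration of Lipschitz functions and the following standard facts [6, 13]. If $u_m$ is the Hermite component of degree $m$ of $u(\xi)$, and $q\ge2$, then

$$\|u_m\|_2=\frac{|E\nabla^mu|}{\sqrt{m!}},\qquad E|\nabla^ku|^2=\sum_{m\ge k}\frac{m!}{(m-k)!}\|u_m\|_2^2,\qquad\|u_m\|_q\le q^{m/2}\|u_m\|_2. \tag{2}$$

For a vector field $\psi(\xi)$,

$$E\,\partial_\psi u=E[u\,(\xi^T\psi-\operatorname{div}\psi)],\qquad E(\xi^T\psi-\operatorname{div}\psi)^2\le E|\psi|^2+E|\nabla\psi|^2. \tag{3}$$

## 2 Smoothing the values

### 2.1 Two obstructions

Call $\Phi:\mathbf R^n\to\mathbf R$ an *aggregator* if it is convex, nondecreasing in each variable, and satisfies $\Phi(y+t\mathbf 1)=\Phi(y)+kt$ for some $k>0$. All positive multiples of the scalar smoothed max-$k$-sums in [16] are aggregators. Write $f:=(f_1,\dots,f_n)$.

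**Proposition 1** *Let $n\ge5$.*

*(a) (one rule for all data) Suppose $\Phi$ is differentiable and $\Phi(f)$ is a $\vartheta$-barrier for every planar polyhedron with nonempty interior given by $n$ inequalities, where $f_i(x)=-\ln(a_i^Tx-b_i)$. Then $\vartheta\ge n$.*

*(b) (a rule fitted to the data) There are $n$ polygons with $4$-barriers $f_i$ such that, if $\Phi$ is any aggregator and $\Phi(f)$ is a $\vartheta$-barrier for their intersection, then $\vartheta\ge2n$.*

**Proof:** (a) Fix $y\in\mathbf R^n$ and $j$. Describe the quadrant by $e^{-y_j}x_2\ge0$ and $e^{-y_i}x_1\ge0$ for $i\ne j$, so that $f(1,1)=y$. By (1), the function $\phi(s):=\Phi(f(1,s))$ has $\phi''\ge1/s^2$ and $\phi'\le0$ on $(0,\infty)$. Hence $\partial_j\Phi(y)=-\phi'(1)\ge1$. This holds for every $j$, while (1) with $x'=0$ gives $\sum_j\partial_j\Phi(y)\le\vartheta$.

(b) Let $\ell_1,\ell_1',\dots,\ell_n,\ell_n'$ be the consecutive edge lines of a regular $2n$-gon. Let $K_i$ be the polygon cut out by $\ell_i$ and all the $\ell_j'$. Let $K_i'\supseteq K_i$ be cut out by the $\ell_j'$ with $j\ne i$. Take for $f_i$ the sum of the universal barriers of $K_i$ and $K_i'$. Each summand is a 2-barrier [10]. It equals the logarithm of a sum over the vertices, each term being a positive constant divided by the two adjacent slacks.

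Near the vertex $\ell_j\cap\ell_j'$, use the slacks $s,s'$ of these lines as coordinates. Then

$$f_j=-\ln s-\ln s'+O(1),\qquad f_i=-2\ln s'+O(1)\quad(i\ne j).$$

Fix a small $s_0$. By (1), the barrier has second derivative at least $1/s^2$ in $s$, and first derivative at most $\vartheta/s_0$ at $s_0$. Its value at $(e^{-t},e^{-t})$ therefore exceeds that at $(s_0,e^{-t})$ by at least $t-O(1)$ as $t\to\infty$.

Aggregators are Lipschitz, so translation gives $\Phi(0)-\Phi(-te_j)\ge t-O(1)$. Thus every subgradient of $\Phi$ at $0$ has all entries at least 1, and $k\ge n$. Finally, the value at $(e^{-t},e^{-t})$ is $2kt+O(1)$, so (1) gives $\vartheta\ge2k$. □

### 2.2 A determinantal prox-function

Let $K$ be the polytope of Theorem 1, with all $a_i\neq0$. Put $s_i(x):=a_i^Tx-b_i$, $f_i:=-\ln s_i$ and $p:=\lceil\log_22n\rceil$. Following Lewis [11] and Lee and Sidford [9], define

$$\Phi(y):=\min_{P\succ0}\Big\{-\tfrac12\ln\det P+\frac1{2p}\sum_i\big(e^{2y_i}a_i^TPa_i\big)^p\Big\},\qquad\Theta(x):=\Phi(f(x)). \tag{4}$$

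The objective is coercive and has positive definite Hessian in $P$, so the minimizer is unique and smooth in $y$. With $r_i:=e^{2y_i}a_i^TPa_i$, $w_i:=r_i^p$ and $q_i:=P^{1/2}a_i/|P^{1/2}a_i|$, it is characterized by

$$\sum_iw_iq_iq_i^T=I. \tag{5}$$

An invertible affine change of coordinates alters $\Theta$ only by a constant.

**Proposition 2** *(a) (max-$d$-sum form) $\Phi$ is convex, and $\nabla\Phi=w$ lies in $U:=\{w:\sum_iw_i=d,\ 0\le w_i\le1\}$.*

*(b) (domination) For every $j$, $\nabla^2\Theta\succeq\sum_iw_ia_ia_i^T/s_i^2\succeq\frac14a_ja_j^T/s_j^2$.*

*(c) (growth) $(\nabla\Theta^Th)^2\le d\,h^T\nabla^2\Theta h$, and $\Theta\to+\infty$ at the boundary of $K$.*

**Proof:** The objective in (4) is convex along each curve $(y+t\dot y,\ P^{1/2}e^{tZ}P^{1/2})$ with $Z$ symmetric, and such curves join any two points. So $\Phi$ is convex. Differentiation gives $\nabla\Phi=w$, and (5) gives $w\in U$.

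The first inequality of (b) follows from the convexity of $\Phi$. For the second, the indices with $r_i<1/2$ have total weight at most $n2^{-p}\le1/2$. Hence $\sum_iw_ir_iq_iq_i^T\succeq I/4$, that is, $\sum_iw_ia_ia_i^T/s_i^2\succeq P^{-1}/4$. Also $P^{-1}\succeq a_ja_j^T/s_j^2$, because $r_j\le1$.

The inequality in (c) follows from Cauchy–Schwarz and (b). Since all $r_j\le1$, the ellipsoid with center $x$ and shape $P$ lies in the bounded set $K$. So $\det P\to0$ at the boundary. □

By (a), $\Phi(y)=\max\{w^Ty-\Phi^*(w):w\in U\}$. This is the form of the smoothing in Section 3 of [16], except that the prox-function $\Phi^*$ depends on the $a_i$'s and may be infinite on part of $U$. The gradient condition already holds with parameter $d$. It remains to repair the third derivative.

## 3 Smoothing with a random point

In this section $K$ is any compact convex set with nonempty interior. We assume that $\Theta$ is $C^3$ on the interior, has positive definite Hessian, tends to $+\infty$ at the boundary, and satisfies, for some $L\ge1$ and $\nu$,

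$$|\nabla^3\Theta[h,h,h]|\le L(h^T\nabla^2\Theta h)^{3/2},\qquad(\nabla\Theta^Th)^2\le\nu\,h^T\nabla^2\Theta h. \tag{6}$$

Split a square-integrable random vector $Y=Y(\xi)$ into its mean, linear part and nonlinear part:

$$Y=EY+V\xi+N,\qquad V:=EY\xi^T.$$

Put $\Gamma:=ENN^T$ and

$$D(Y):=VV^T-\Gamma=2VV^T-\operatorname{Cov}Y.$$

We define

$$\bar\Theta(x):=\min\big\{E\Theta(Y)-\tfrac12\ln\det D(Y):\ Y\in\operatorname{int}K,\ EY=x,\ D(Y)\succ0\big\}. \tag{7}$$

Thus linear spread is rewarded and nonlinear spread is penalized.

### 3.1 The optimality system

For vectors $x,g$ and matrices $Q\succ0$, $S=BB^T\succ0$, let $Y$ be the unique solution of

$$\nabla\Theta(Y)+Q(Y-x)=g+B\xi. \tag{8}$$

Put $H:=\nabla^2\Theta(Y)$ and $R:=(H+Q)^{-1}$. The Jacobian of $Y$ in $\xi$ is $RB$, so $V=(ER)B$. Consider the square system in $(g,S,Q)$

$$EY=x,\qquad ER=\tfrac12Q^{-1},\qquad E(Y-x)(Y-x)^T+\lambda Q^{-1}=\tfrac12Q^{-1}SQ^{-1}. \tag{9}$$

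Here $\lambda=1$, except in Subsection 3.3. Let $\mathcal E$ denote the left sides minus the right sides.

Since $RHR\preceq Q^{-1}$, (6) shows that the derivative of $R$ with respect to the right side of (8) has norm at most $L\|Q^{-1}\|^{3/2}$. So $Y$ is $C^2$ in the parameters, with derivatives of polynomial growth in $\xi$. As $ER=VB^{-1}$, the map $\mathcal E$ is $C^2$. These bounds also justify the differentiations under expectations below.

At a solution, $B=2QV$ and $D(Y)=Q^{-1}$. By an affine change of coordinates we can *normalize* a solution so that $x=0$, $Q=I$ and $B=S^{1/2}$. Then $V$ is symmetric, $V^2=I+\Gamma$, and

$$G:=\nabla\Theta(Y)-g=2V\xi-Y=V\xi-N,\qquad EYG^T=I.$$

**Proposition 3** *At a normalized solution we have:*

*(a) (boundedness) $\Gamma\preceq I$. Hence $I\preceq V^2\preceq2I$ and $\operatorname{Cov}Y=\operatorname{Cov}G\preceq3I$.*

*(b) (coercivity) If a centered scalar random variable $u$ has linear part $v^T\xi$ and nonlinear part $u_\perp$, then*

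$$|v|^2\le\tfrac34\big(2|EuG|^2+Eu_\perp^2\big).$$

*(c) (optimality) $Y$ attains the minimum in (7).*

**Proof:** (a) The Jacobian of $N$ is $TV$, where $T:=2R-I$ satisfies $ET=0$ and $\|T\|<1$. Since $N$ has no Hermite components of degree below two, (2) gives, for every unit vector $a$,

$$2E(a^TN)^2\le E|VTa|^2\le1+\|\Gamma\|.$$

So $\|\Gamma\|\le1$.

(b) Let $m:=EuG=Vv-Eu_\perp N$ and $z:=V^{-1}v$. Put $a:=|z|$ and $b:=(z^T\Gamma z)^{1/2}$, so that $b\le a$ and $a^2+b^2=|v|^2$. Then

$$|v|^2=z^Tm+E[u_\perp z^TN]\le a|m|+b\|u_\perp\|_2\le\big(\tfrac23a^2+\tfrac43b^2\big)^{1/2}\big(\tfrac32|m|^2+\tfrac34Eu_\perp^2\big)^{1/2}.$$

The first factor is at most $|v|$, which gives (b).

(c) Let $Y'$ be feasible, with linear part $V'\xi$ and nonlinear part $N'$. For orthogonal $O$, the point $Y'(O\xi)$ has the same objective value, and

$$W(O):=E[Y'(O\xi)G^T]=V'(O-X_O)V,\qquad X_O:=E[(V'^{-1}N'(O\xi))(V^{-1}N)^T].$$

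Both random vectors in $X_O$ have covariance less than $I$, so $\|X_O\|<1$.

Consider the continuous map sending $O$ to the orthogonal polar factor of $W(O)$. Scale $X_O$ down to zero, and then deform $V'$ and $V$ through invertible matrices to orthogonal ones. This is a homotopy from our map to a homeomorphism of the orthogonal group, so our map is onto. We may therefore assume that $W:=EY'G^T$ is symmetric positive definite.

Now $Y'-WY$ is uncorrelated with $G$, so (b) gives $0\succeq D(Y'-WY)=D(Y')-W^2$. Using the convexity of $\Theta$ in the last step,

$$\tfrac12\ln\det D(Y')\le\ln\det W\le\operatorname{tr}W-d=E\nabla\Theta(Y)^T(Y'-Y)\le E\Theta(Y')-E\Theta(Y).$$

Since $D(Y)=I$, this proves (c). □

### 3.2 Linearization

**Proposition 4** *At a normalized solution, vary $(x,g,S,Q)$ in the direction $(h,\dot g,\dot S,\dot Q)$, and let $e$ be the derivative of $\mathcal E$. The factor $B$ can be varied so that, with $\sigma^2:=E\dot Y^T(H+I)\dot Y$,*

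$$|h|+|\dot g|+|\dot B|+|\dot Q|\le C(\sigma+|e|),\qquad\sigma^2\le42\,\dot g^Th+C|e|^2. \tag{10}$$

*In particular, the Jacobian of $\mathcal E$ in $(g,S,Q)$ has an inverse of norm at most $C$.*

**Proof:** We first arrange that $W:=E\dot YG^T$ is symmetric. Adding $B\Omega$ to $\dot B$, with $\Omega$ skew-symmetric, leaves $\dot S$ unchanged. Put $A:=V\Omega V$. By integration by parts, the change in $W$ is

$$E[RB\Omega\xi\,G^T]=E[RB\,\Omega\,B(I-R)]=A-E[TAT].$$

As $\|T\|<1$, this is an injective linear map of the skew-symmetric matrices into themselves. Some $\Omega$ therefore cancels the skew part of $W$.

Differentiate the equations (9), using $V=(ER)B$ in the last two. We obtain

$$E\dot Y=h+O(|e|),\qquad\dot B=2\dot V+2\dot QV+O(|e|),\qquad\dot Q=-2W+O(|e|), \tag{11}$$

where $|\dot V|\le\sigma$ and $|W|\le\sqrt3\sigma$. Differentiating (8) gives

$$\dot Y=R\varphi,\qquad\varphi:=\dot g+h+\dot B\xi-\dot QY. \tag{12}$$

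Now (11) bounds $h$, $\dot B$ and $\dot Q$. Taking expectations in (12), with $ER=I/2$, then bounds $\dot g$. This is the first inequality of (10).

Write $\dot Y=E\dot Y+\dot V\xi+\dot N$. Substituting (11) in (12) gives

$$\dot g=H\dot Y+\dot N-\dot V\xi+2WG,$$

up to an error of $L^2$-norm $O(|e|)$. Its inner product with $\dot Y$ is

$$\dot g^TE\dot Y=E\dot Y^TH\dot Y+\big(E|\dot N|^2-|\dot V|^2+2|W|^2\big)+O(|e|\sigma).$$

Apply Proposition 3(b) to each centered coordinate of $\dot Y$. It shows that the bracket is at least $\max(|\dot V|^2/3,\ E|\dot N|^2/4)$, and hence at least $E|\dot Y-E\dot Y|^2/7$.

Moreover, $y^THy+|y-a|^2\ge a^T(I-R)a$ for all $y$ and $a$. So

$$E\dot Y^TH\dot Y+E|\dot Y-E\dot Y|^2\ge\tfrac12|E\dot Y|^2.$$

Together these give $\sigma^2/21\le\dot g^Th+C|e|(\sigma+|e|)$, which implies the second inequality of (10). The last assertion is the case $h=0$. □

### 3.3 Solving the system

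In this subsection, "polynomial" means polynomial in $d$, $L$ and $1/\epsilon$.

**Proposition 5** *For every $x\in\operatorname{int}K$, the system (9) with $\lambda=1$ has a solution. We can approximate such a solution, in normalized coordinates, and the value $\bar\Theta(x)$ within $\epsilon$, using $\Theta(x)$, $\nabla\Theta(x)$, $\nabla^2\Theta(x)$, polynomially many operations, and polynomially many moment queries.*

*A moment query asks for $EY$, $EYY^T$ and $EY\xi^T$ to inverse polynomial accuracy. Here $Y$ is given by (8), in coordinates with $x=0$, $Q=I$ and $\|B\|\le4$.*

**Proof:** We follow a path in $\lambda\le1$. The triple $(g,S,Q)$ solves (9) for $\Theta$ and $\lambda$ exactly when $(g/\lambda,S/\lambda^2,Q/\lambda)$ solves it for $\Theta/\lambda$ and $1$. The function $\Theta/\lambda$ has third-derivative constant $L\sqrt\lambda\le L$. So Propositions 3 and 4 apply at every $\lambda$, after rescaling.

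*Starting the path.* Choose coordinates in which $x=0$ and $\Theta/\lambda$ has Hessian $I$ there. If $\Theta/\lambda$ is replaced by its quadratic Taylor polynomial, then $R=(I+Q)^{-1}$, and $(\nabla\Theta(x)/\lambda,4I,I)$ is a solution. The Jacobian at this solution is block triangular, with diagonal blocks $1/2$, $1/4$ and $-1/4$ times the identity.

The true $Y$ agrees to first order with the quadratic model where $Y=0$, and $R$ is $CL\sqrt\lambda$-Lipschitz. On a ball of radius $1/4$, the two systems therefore differ in $C^1$ by at most $L\sqrt\lambda$ times a polynomial in $d$. For a sufficiently small inverse polynomial $\lambda_0$, the contraction principle gives a true solution within any prescribed inverse polynomial distance of this explicit one.

*Continuing the path.* Rescale and normalize the current solution. Within distance $1/4$ of it in $(g,S,Q,\lambda)$, we have $|Y|\le C(\sqrt d+|\xi|)$. By Subsection 3.1, the first two derivatives of $\mathcal E$ are then bounded by a polynomial $\kappa$ in $d$ and $L$.

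By Proposition 4 and the implicit function theorem, the solution persists for relative changes of $\lambda$ up to $c/\kappa^2$, and it moves at speed at most $C\kappa$. Newton's iteration with a frozen finite-difference Jacobian contracts to the new solution by a factor $1/2$. An error $\zeta$ in the values of $\mathcal E$ costs only $O(\zeta)$ in this iteration. Polynomially many steps thus reach $\lambda=1$. At all queried parameters $S\preceq16Q$, by Proposition 3(a).

*The value.* Along the path, $D(Y)=\lambda Q^{-1}$. By (8), the derivative in $\lambda$ of $E\Theta(Y)-\frac\lambda2\ln\det D(Y)$ is $-\frac12\ln\det D(Y)$. At the start,

$$0\le E\Theta(Y)-\Theta(x)\le E\nabla\Theta(Y)^T(Y-x)=\lambda_0d.$$

Taking $\lambda_0\le\epsilon/(2d)$, a Riemann sum with polynomially many terms gives $\bar\Theta(x)$. □

### 3.4 Self-concordance

**Theorem 2** *Under the assumptions of this section, there is an absolute constant $C_0$ such that $C_0\bar\Theta$ is a $C(d+\nu)$-barrier for $K$. Neither constant depends on $L$. At a solution of (9) with $\lambda=1$, $\nabla\bar\Theta(x)=g$ and $cQ\preceq\nabla^2\bar\Theta(x)\preceq CQ$.*

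**Proof:** By Propositions 4 and 5, there is a $C^2$ family of solutions near any interior $x$. By Proposition 3(c), its members attain the minimum in (7).

The function $\Psi(Y):=-\frac12\ln\det D(Y)$ is smooth on an open subset of $L^2$, with gradient $-D^{-1}(2V\xi-Y+EY)$. At a solution, (8) therefore reads

$$\nabla\Theta(Y)+\nabla\Psi(Y)=g. \tag{13}$$

Hence $\nabla\bar\Theta=g$, and $\bar\Theta$ is $C^3$.

Normalize, move $x$ along a line with direction $h$, and apply Proposition 4 with $e=0$. Then

$$|h|^2\le\sigma^2\le42\,h^T\nabla^2\bar\Theta h\le C\sigma|h|,$$

which gives the Hessian bounds. By (6) and (13),

$$|g^Th|=|E\nabla\Theta(Y)^T\dot Y-\operatorname{tr}W|\le(\sqrt\nu+\sqrt{3d})\,\sigma.$$

Next differentiate (13) twice and take the inner product with $\dot Y$. The terms containing $\ddot Y$ add up to $\dot g^TE\ddot Y=0$, so

$$\nabla^3\bar\Theta[h,h,h]=E\nabla^3\Theta(Y)[\dot Y,\dot Y,\dot Y]+\nabla^3\Psi(Y)[\dot Y,\dot Y,\dot Y].$$

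We have $D(Y+t\dot Y)=I+2tW+t^2D(\dot Y)$ with $|D(\dot Y)|\le\sigma^2$. So the second term is $O(\sigma^3)$.

For the first term, take $\varphi$ from (12) and put $\psi:=B^{-1}\varphi$. Differentiation in $\xi$ along $\psi$ gives $\partial_\psi Y=\dot Y$, and therefore

$$\nabla^3\Theta(Y)[\dot Y,\dot Y,\dot Y]=-\varphi^T(\partial_\psi R)\varphi=2\varphi^TR\,\partial_\psi\varphi-\partial_\psi(\varphi^TR\varphi).$$

By (10), $E|\varphi|^2\le C\sigma^2$ and $|\nabla\varphi|=|\dot B-\dot QRB|\le C\sigma$. Concentration then gives $E|\varphi|^4\le C\sigma^4$. Since $\|R\|\le1$ and $\|B^{-1}\|\le1/2$, it follows from (3) that both terms on the right have expectation $O(\sigma^3)$. This integration by parts is what eliminates $L$.

Finally, $\bar\Theta(x)\ge\Theta(x)-d\ln(\operatorname{diam}K)$, by Jensen's inequality and $D\preceq\operatorname{Cov}Y$. So $\bar\Theta$ tends to $+\infty$ at the boundary. □

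## 4 Removing the randomness

We return to the polytope and the function $\Theta$ of (4). A moment query concerns $Y=\pi(g+B\xi)$, where

$$\pi(z):=\operatorname{argmin}_x\{\Theta(x)+\tfrac12|x-z|^2\}.$$

This map is 1-Lipschitz. Put $\omega_i:=r_i^{p-1}/s_i^2$, with all quantities evaluated at $\pi(z)$. Then

$$P^{-1}=\sum_i\omega_ia_ia_i^T,\qquad\pi(z)=z+\sum_i(w_i/s_i)a_i.$$

Fix a base point $\bar z$. From now on, $w_i$, $q_i$ and $\bar a_i:=a_i/s_i$ denote values at $\pi(\bar z)$. When $\bar z$ moves to $\bar z+z$, let $y$ be the change in $\pi$. Let the slack, the coefficient $\omega_i$ and the multiplier of $a_i$ above be multiplied by $1+\alpha_i$, $1+\gamma_i$ and $1+v_i$ respectively. Define

$$Z(\gamma):=\sum_iw_i\gamma_iq_iq_i^T,\qquad1+\beta_i:=q_i^T(I+Z(\gamma))^{-1}q_i.$$

These quantities satisfy the linear equations

$$y=z+\sum_iw_iv_i\bar a_i,\qquad\alpha_i=\bar a_i^Ty, \tag{14}$$

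and the nonlinear equations $\mu_i=\mu_i'=1$, where

$$\mu_i:=\frac{(1+\gamma_i)(1+\alpha_i)^{2p}}{(1+\beta_i)^{p-1}},\qquad\mu_i':=\frac{(1+v_i)(1+\alpha_i)}{(1+\gamma_i)(1+\beta_i)}. \tag{15}$$

We write $u:=(\alpha,\gamma,v)\in\mathbf R^{3n}$.

### 4.1 Derivatives of all orders

The next bound is on the full Euclidean norm of each derivative tensor, and it contains no power of $d$.

**Proposition 6** *Let $\Lambda:=Cp^6$. For all $m\ge1$, all $j$ and all unit vectors $a$, we have everywhere*

$$|\nabla^mu_j|\le(1+u_j)\,m!\,\Lambda^m,\qquad|\nabla^m(a^T\pi)|\le m!\,\Lambda^m.$$

*Consequently $\Theta$ satisfies (6) with $L=16\Lambda^2$ and $\nu=d$.*

**Proof:** The base point is arbitrary, so it suffices to bound the Taylor coefficients at $z=0$. We solve (14)–(15) in a Banach space of power series.

*The norm.* Identify a homogeneous polynomial in $z$ with its symmetric coefficient tensor. For a family $\gamma=(\gamma_i)$ of such polynomials, all of one degree, put

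$$[\gamma]_\infty:=\max_i|\gamma_i|,\qquad[\gamma]_w:=\sup_{|\mathsf T|=1}\Big(\sum_iw_i\langle\gamma_i,\mathsf T\rangle^2\Big)^{1/2},\qquad[\gamma]:=\max([\gamma]_\infty,[\gamma]_w).$$

Cut a test tensor $\mathsf T$ into slices $\mathsf T_\iota$, indexed by the coordinates $\iota$ of the first factor. Then

$$\langle\gamma_i\otimes\gamma_i',\mathsf T\rangle^2\le|\gamma_i|^2\sum_\iota\langle\gamma_i',\mathsf T_\iota\rangle^2.$$

So the componentwise product satisfies $[\gamma\gamma']\le[\gamma][\gamma']$. We claim similarly that

$$[\mathcal B_m(\gamma^1,\dots,\gamma^m)]\le[\gamma^1]\cdots[\gamma^m],\qquad\text{where }\ \mathcal B_m(\gamma^1,\dots,\gamma^m)_i:=q_i^TZ(\gamma^1)\cdots Z(\gamma^m)q_i. \tag{16}$$

Let $A$ have rows $\sqrt{w_i}\,q_i^T$, so that $A^TA=I$ and $Z(\gamma)=A^T\operatorname{diag}(\gamma)A$. Let $X$ be the matrix obtained by contracting $Z(\gamma^1)\cdots Z(\gamma^m)$ with $\mathsf T$. We show by induction that

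$$|X|\le[\gamma^1]_\infty\cdots[\gamma^{m-1}]_\infty[\gamma^m]_w|\mathsf T|.$$

For scalar entries, $|Z(\gamma)|^2=\sum_{i,j}\gamma_i\gamma_j(AA^T)_{ij}^2\le\sum_iw_i\gamma_i^2$. This gives the case $m=1$. In general,

$$X=A^T\sum_\iota\operatorname{diag}(\gamma^1_\iota)AX_\iota,$$

where $X_\iota$ is the contraction of the remaining factors with $\mathsf T_\iota$. Cauchy–Schwarz in each row gives $|X|^2\le[\gamma^1]_\infty^2\sum_\iota|X_\iota|^2$, completing the induction. Both $\max_i(q_i^TXq_i)^2$ and $\sum_iw_i(q_i^TXq_i)^2$ are at most $|X|^2$, so (16) follows.

For a formal series without constant term, use the norm $\sum_m\Lambda^{-m}[\gamma^{(m)}]$, where $\gamma^{(m)}$ is its part of degree $m$. Both product inequalities carry over to this norm.

*The nonlinear terms.* Since $\beta=\sum_{m\ge1}(-1)^m\mathcal B_m(\gamma,\dots,\gamma)$, the equations $\mu_i=\mu_i'=1$ take the form

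$$\gamma=-(p-1)\mathcal B_1\gamma-2p\alpha+N_1,\qquad v=(I-\mathcal B_1)\gamma-\alpha+N_2. \tag{17}$$

Here $N_1$ and $N_2$ collect the terms of order at least two in $(\alpha,\gamma)$. They are majorized by the corresponding terms of $(1-t)^{-3p}$. On a ball of radius $t\le1/(3p)$ they are therefore $Cp^2t$-Lipschitz.

*The linear system.* Treat $z,N_1,N_2$ in (14) and (17) as given numerical vectors, and let $|\cdot|_w$ be the norm of $\ell_2(w)$. In that space $\mathcal B_1$ is self-adjoint with $0\preceq\mathcal B_1\preceq I$, because its quadratic form is $|Z(\gamma)|^2$.

Eliminating $\gamma$ gives $v=-\mathcal K\alpha+N_3$, where

$$\mathcal K:=I+2p(I-\mathcal B_1)(I+(p-1)\mathcal B_1)^{-1}\succeq I,\qquad|N_3|_w\le|N_1|_w+|N_2|_w.$$

The inner product of the first equation of (14) with $y$ now yields

$$|y|^2+|\alpha|_w^2\le|z|^2+|N_3|_w^2.$$

Proposition 2(b) gives $|\alpha_i|\le2|\alpha|_w$. From (17),

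$$|\gamma|_w\le2p|\alpha|_w+|N_1|_w,\qquad|\gamma_i|\le(p-1)|\gamma|_w+2p|\alpha_i|+|N_{1i}|,$$

and (17) then bounds $v$ in both norms.

So the linear system is uniquely solvable. Contraction with unit tensors transfers these estimates to series, with $y^{(m)}$ measured by $\sup_{|\mathsf T|=1}|\langle y^{(m)},\mathsf T\rangle|$. The solution operator has norm at most $Cp^2$, and the series $z$ has norm $1/\Lambda$.

*Conclusion.* For $\Lambda=Cp^6$, substitution followed by the linear solve is a contraction of the ball of radius $c/p^4$. Its fixed point is the Taylor series of $(u,y)$, because the equations determine that series degree by degree. This proves the derivative bounds.

Finally, choose coordinates in which $\nabla^2\Theta=I$ at $\pi(\bar z)$. There $\nabla^2\pi[h,h]=-\frac18\nabla^3\Theta[h,h,\cdot]$, which gives the value of $L$. The value of $\nu$ is Proposition 2(c). □

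### 4.2 A certificate of accuracy

**Proposition 7** *Suppose real vectors $(y,u)$ satisfy (14) exactly, $\|u\|_\infty\le1/2$, and all $\mu_i,\mu_i'$ are within $\zeta\le1/2$ of $1$. Then $\tilde x:=\pi(\bar z)+y$ satisfies*

$$|\tilde x-\pi(\bar z+z)|^2\le6d\zeta.$$

**Proof:** The slacks at $\tilde x$ are positive. Let $\tilde\Theta:=\Phi(f+\frac1{2p}\ln\mu)$, so that $|\tilde\Theta-\Theta|\le d\zeta$ everywhere.

By the definition of $\mu$, the matrix $(\sum_i(1+\gamma_i)\omega_ia_ia_i^T)^{-1}$, with $\omega_i$ taken at the base point, satisfies (5) for $\tilde\Theta$ at $\tilde x$. The corresponding weights are $\tilde w_i=w_i(1+\gamma_i)(1+\beta_i)$, and they sum to $d$. By (14),

$$\tilde x-\bar z-z=\sum_i\mu_i'\tilde w_ia_i/s_i(\tilde x).$$

For interior $x$, put $t_i:=s_i(x)/s_i(\tilde x)$. The convexity of $\Phi$ gives $\tilde\Theta(x)\ge\tilde\Theta(\tilde x)-\sum_i\tilde w_i\ln t_i$. Hence $\phi(x):=\Theta(x)+\frac12|x-\bar z-z|^2$ satisfies

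$$\phi(x)-\phi(\tilde x)\ge\tfrac12|x-\tilde x|^2+\sum_i\tilde w_i\big(\mu_i'(t_i-1)-\ln t_i\big)-2d\zeta.$$

Each bracket is at least $1-\mu_i'+\ln\mu_i'\ge-\zeta^2$. Now take for $x$ the minimizer of $\phi$. □

### 4.3 One small step

Call a random vector a *$q$-design* if its moments up to degree $q$ are those of $\xi$.

**Proposition 8** *Let $k\ge C\ln n$ be an integer, $0<\delta\le c/(kp^7)$, $\|B\|\le4$ and $z_0\in\mathbf R^d$. There is a polynomial map $\tilde\pi$ of degree less than $k$ such that, for every $2k^2$-design $\eta$,*

$$E|\pi(z_0+\delta B\eta)-\tilde\pi(\eta)|^2\le Cn^32^{-k/2}.$$

**Proof:** We construct $\tilde\pi$ for Gaussian $\eta$, and then show that the certificate of Proposition 7 remains valid for designs. Put $\tau:=4\delta\Lambda\le c/(kp)$ and $r:=1/(20p)$.

*Truncation.* By Proposition 6, each $\ln(1+u_j)$ is $\tau$-Lipschitz in $\eta$, whatever the base point. Choose as base point a realization at which all $3n$ of these logarithms are within $C\tau\sqrt{\ln n}$ of their means. Concentration then gives $\|u_j\|_{2k}\le C\tau\sqrt k$.

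Let $\tilde u$ and $\tilde\pi$ be the Hermite truncations of $u$ and $\pi$ to degrees below $k$. By (2) and Proposition 6, the component of $u_j$ of degree $m$, for $1\le m<k$, has $L^{2k}$-norm at most $2(2k\tau)^m$. Also $\|u_j-\tilde u_j\|_2\le2(\sqrt k\,\tau)^k$. For $c$ small enough, therefore,

$$\|u_j\|_{2k}\le r/4,\qquad\|\tilde u_j\|_{2k}\le r/4,\qquad\|u_j-\tilde u_j\|_2\le2^{-k}. \tag{18}$$

Truncation is linear and fixes affine functions of $\eta$. So the truncations satisfy (14) identically.

*The nonlinear residuals.* Let $\chi(u)$ be one of the $2n$ functions $\mu_i-1$, $\mu_i'-1$. The bound $\|Z(\gamma)\|\le\|\gamma\|_\infty$ holds also for complex $\gamma$. So $\chi$ is holomorphic and bounded by $C$ on the polydisc $\|u\|_\infty\le r$.

Let $\chi_k$ be its Taylor polynomial of degree less than $k$, and put $\rho(u):=2\|u\|_\infty/r$. Cauchy's estimates on complex lines show the following:

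- on $\{\rho\le1\}$, we have $|\chi-\chi_k|\le C2^{-k}$, and $\chi$ is $Cp$-Lipschitz for $\|\cdot\|_\infty$;
- everywhere, $|\chi_k|\le C\max(1,\rho)^k$.

Since $\chi$ vanishes at the true $u$,

$$|\chi_k(\tilde u)|\le C\big(2^{-k}+p\|u-\tilde u\|_\infty+\rho(u)^k+\rho(\tilde u)^k\big).$$

With (18), this gives

$$E\chi_k(\tilde u)^2\le Cp^2n4^{-k},\qquad E\sum_j(2\tilde u_j/r)^{2k}\le3n4^{-k}. \tag{19}$$

*Passing to a design.* The integrands in (19) are polynomials of degree at most $2k^2$ in $\eta$. So (19) holds for every $2k^2$-design.

By Markov's inequality, outside an event of probability $Cn^42^{-k}$ we have $\rho(\tilde u)\le1$ and $|\chi(\tilde u)|\le C2^{-k/2}$ for all $2n$ functions $\chi$. Proposition 7 then gives $|\pi-\tilde\pi|^2\le Cd\,2^{-k/2}$.

On the exceptional event we use Cauchy–Schwarz and the bound $E|\pi-\tilde\pi|^4\le Cd^2$. To see this bound, note that $|\pi-\pi(z_0)|\le|\eta|$ and $|E\tilde\pi-\pi(z_0)|\le\sqrt d$. By (2) and Proposition 6, each coordinate of $\tilde\pi-E\tilde\pi$ has $L^4$-norm at most 1. Since $d<n$, the result follows. □

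### 4.4 Proof of Theorem 1

Take $F:=C_0\bar\Theta$, with $\Theta$ from (4). By Propositions 2 and 6 and Theorem 2, it is a $Cd$-barrier. Proposition 5 and Theorem 2 reduce its value and gradient to polynomially many moment queries. By self-concordance, the Hessian follows from finite differences of gradients in normalized coordinates. It remains to answer one query, with $k:=\lceil C\ln(n/\epsilon)\rceil$.

*Size of the query.* Every query is made near an exact solution of (9) for some $\lambda\le1$. Let $Y^*$ be the random point of that solution. In the coordinates of the query, $EY^*=0$ and $Y^*=\pi(z^*)$, where $z^*:=\nabla\Theta(Y^*)+Y^*$. Proposition 3(a) gives

$$E|Y^*|^2\le Cd,\qquad E|z^*-g|^2\le Cd. \tag{20}$$

Hence $|\pi(g+B\xi)|\le C\sqrt d+4|\xi|$.

*Replacing the Gaussian.* Choose $\delta$ as in Proposition 8, with $\ell:=\delta^{-2}$ an integer of order $k^2p^{14}$. Write $\xi=\delta(\eta_1+\dots+\eta_\ell)$ with independent Gaussian summands, and replace them one at a time by independent $2k^2$-designs.

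At each replacement, condition on the other summands. By Proposition 8, one polynomial of degree less than $k$ approximates $Y$ in $L^2$ under both distributions. The three required moments of this polynomial are the same under both. The total error is therefore at most $\ell n^{C}2^{-k/4}$.

*A finite design.* Evaluate a uniformly chosen polynomial of degree less than $2k^2$ over the field with $2^b\ge d$ elements at $d$ distinct points. Read the values as integers $X_1,\dots,X_d$ in $[0,2^b)$. Apply the Gaussian quantile function to $(X_j+U_j)/2^b$, where the $U_j$ are independent and uniform on $[0,1]$.

The resulting coordinates are $2k^2$-wise independent standard Gaussians, so they form a design. Replacing each $U_j$ by $1/2$ changes each coordinate by $2^{-\Omega(b)}$ in $L^2$. Since $\pi$ is Lipschitz, $b=O(k)$ suffices, and the quantiles may be rounded to the same accuracy.

The query is thus answered by an average over

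$$2^{2k^2b\ell}=\exp(O(k^5p^{14}))$$

explicit points $\xi$, each of polynomial norm.

*Evaluating $\pi$.* The $w_i$'s are the $\ell_{2p}$ Lewis weights of the rows $a_i^T/s_i$. With exact leverage scores, they can be computed to high precision deterministically in polynomial time [5]. They determine $\Theta$ and its first two derivatives.

The function $\Theta(x)+\frac12|x-z|^2$ is 1-strongly convex and has third-derivative constant $L$. By Jensen's inequality and strong convexity, its value at $0=EY^*$ exceeds its minimum by at most $\frac12E|z^*-z|^2$, which is polynomial by (20). The damped Newton method [12] therefore finds $\pi(z)$ to the required accuracy in polynomially many steps.

Since $p=O(\ln n)$, the total work is $\exp(O(\ln^{19}(n/\epsilon)))$. □

### 4.5 Final notes

Theorem 2 also applies in the general setting of [16]. If the $f_i$'s are $\nu_i$-barriers for sets whose intersection is bounded with nonempty interior, then $\Theta:=\sum_if_i/\sum_i\nu_i$ satisfies (6) with $\nu=1$. So (7) gives an $O(d)$-barrier, including for the sets of Proposition 1(b). Our deterministic evaluation, however, uses the equations (14)–(15) and is proved only for polytopes.

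We have not optimized the constants or the exponent 19. We leave open whether an $O(d)$-barrier for polytopes can be evaluated in deterministic polynomial time.
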